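# Estimating the drift of a scalar diffusion without recurrence: the minimal condition for affine Lipschitz models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the drift of a scalar diffusion with constant diffusion coefficient lie in an affine space of Lipschitz functions. The space may have infinite dimension, and is assumed to be an increasing union of compact convex sets, each with a common Lipschitz constant. Recurrence is not assumed. For consistent estimation, the laws of distinct drifts must be mutually singular. We prove that this condition is also sufficient when three independent paths are observed. Two paths suffice if no drift in the model allows escape in both directions. Neither number can be lowered.

## 1. INTRODUCTION

Nonparametric estimation of a drift from one long record usually rests on recurrence. Geman [8] showed that a sieve maximum likelihood estimator is strongly consistent for every recurrent Lipschitz drift. Later work gives rates under recurrence (Loukianova and Loukianov [16]) and exact constants under ergodicity (Dalalyan [5]). Without recurrence, there are results for finitely many parameters (Mishura [17], Lejay and Pigato [15], and, for stochastic regression, Lai and Wei [13]), and for a number of paths tending to infinity (Comte and Genon-Catalot [4]).

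Geman also asked for the minimal conditions under which the drift can be estimated. Consider

$$dx_t=g(x_t)\,dt+dw_t,\qquad x_0=0, \tag{1.1}$$

where a constant diffusion coefficient has been scaled to one. Let $P_g$ be the law of the entire path. On $[0,t]$ the density of $P_{g+h}$ with respect to $P_g$ is

$$\exp\Big\{\int_0^t h(x_s)\,dw_s-\frac12\int_0^t h(x_s)^2\,ds\Big\}. \tag{1.2}$$

A footnote in [8] derives the necessity of recurrence from this absolute continuity. What the argument shows is that the laws $P_g$ must be mutually singular. If arbitrary local changes of $g$ are allowed, this forces recurrence. In a smaller model, such as one spanned by a dictionary of functions on the whole line, it does not. The question is then whether singularity is enough.

We answer it for affine models that satisfy a compactness assumption (A1 below). The answer has two features:

1. There is no restriction on the dimension of the model, on its entropy, or on the rate at which information accumulates.
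2. Singularity is sufficient with three independent paths, and in general not with fewer.

For a signal in white noise, two convex sets can be separated by a linear statistic in the direction of their closest pair (Donoho and Liu [6], Juditsky and Nemirovski [9]). For a transient diffusion, the relevant distance is weighted by an expected occupation density. That density depends on the unknown drift and varies by unbounded factors over the model. If the observed occupation density is used instead, the direction becomes correlated with the noise.

We remove this correlation by recomputing the direction, for each crossing of a fine grid, with the excursions belonging to that crossing deleted. The main estimate (Lemma 2) says that, for two paths travelling the same way, this increases the variance only by an absolute factor.

Several tools are borrowed. The branching process of crossings is classical (Kesten, Kozlov and Spitzer [11]), and was used for inference on random environments by Comets et al. [3]. The expansion that begins the proof of Lemma 2 is a discrete analogue of the Skorokhod isometry, or second-order Stein formula (Bellec and Zhang [1]). The passage from tests to estimators follows Le Cam [14] and Birgé [2].

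## 2. STATEMENT OF MAIN RESULTS

Put $s_g(x)=\exp\{-2\int_0^x g\}$. An end $e\in\{-\infty,+\infty\}$ is *attracting* for $g$ if $s_g$ is integrable near $e$. If neither end is attracting, the process is recurrent. Otherwise it converges almost surely to an attracting end, and to each such end with positive probability [10, Section 5.5].

For $x$ between $0$ and $b\in[-\infty,\infty]$, define

$$G_g(x,b)=\frac{2}{s_g(x)}\Big|\int_x^b s_g(y)\,dy\Big|.$$

This bounds the expected occupation density at $x$ before $b$ is reached. Equality holds when the end opposite to $b$ is not attracting.

Call a set of drifts *regular* if it is convex, is compact for locally uniform convergence, and has a common Lipschitz constant. The conditions on the model $\mathcal G$ are as follows.

**A1.** $\mathcal G$ is the union of an increasing sequence of regular sets $\mathcal G_j$.

**A2.** For every $g\in\mathcal G$, every attracting end $e$ of $g$, and every nonzero $h\in\mathcal G-\mathcal G$,

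$$\Big|\int_0^e h(x)^2G_g(x,e)\,dx\Big|=\infty .$$

A2 is the familiar integral test for divergence of $\int_0^\infty h(x_t)^2dt$; see [12].

**Theorem 1.** *Assume A1.*

*(a) If A2 holds, there are estimators $\hat g_t$, based on three independent paths observed on $[0,t]$, such that for every $g\in\mathcal G$*

$$\hat g_t\to g\quad\text{locally uniformly, almost surely.}$$

*Two paths suffice if no member of $\mathcal G$ has two attracting ends.*

*(b) If $\mathcal G$ is an affine space, the following are equivalent:*

- *(i) the laws $P_g$, $g\in\mathcal G$, are pairwise singular;*
- *(ii) A2 holds;*
- *(iii) some estimator based on three paths is strongly consistent on $\mathcal G$;*
- *(iv) some estimator based on a fixed finite number of paths is consistent in probability on $\mathcal G$.*

For example, suppose that A1 holds and that each drift lies between two positive constants. Then so does $G_g(\cdot,\infty)$. Hence two paths suffice whenever no nonzero difference of drifts belongs to $L^2(0,\infty)$.

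**Theorem 2.** *There are affine spaces $\mathcal G'$ and $\mathcal G''$ satisfying A1 and A2 such that:*

*(a) for every drift in $\mathcal G'$ the path tends to $+\infty$ almost surely, but no estimator based on one path is consistent in probability on $\mathcal G'$;*

*(b) no estimator based on two paths is consistent in probability on $\mathcal G''$.*

Theorem 1 comes from a nonasymptotic bound. Throughout, $C$ denotes an absolute constant, and $P_g$ also denotes the law of several independent paths.

**Proposition.** *Let $\mathcal K_0,\mathcal K_1$ be nonempty regular sets, let $0<b<\infty$, and put*

$$I_b(g)=\min_{h\in\mathcal K_1-\mathcal K_0}\int_0^b h(x)^2G_g(x,b)\,dx .$$

*There is a test $\varphi_b\in\{0,1\}$, based on two paths stopped at $b$, such that*

$$P_g(\text{both paths reach }b,\ \varphi_b\ne i)\le C\,I_b(g)^{-1/3},\qquad g\in\mathcal K_i,\ i=0,1 .$$

This also gives rates for linear functionals, such as the value of the drift at a point.

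**Corollary.** *Let $\mathcal K$ be regular and let $\lambda$ be a continuous linear functional. Put*

$$\omega_b(g)=\sup\Big\{\lambda(h):h\in\mathcal K-\mathcal K,\ \int_0^b h(x)^2G_g(x,b)\,dx\le1\Big\}.$$

*There is an estimator $\hat\lambda$, based on two paths stopped at $b$, such that for all $g\in\mathcal K$ and $A\ge4$*

$$P_g\big(\text{both paths reach }b,\ |\hat\lambda-\lambda(g)|>A\,\omega_b(g)\big)\le CA^{-2/3}.$$

This rate matches the two-point lower bound in the following setting. Let $\mathcal K=g_0+S$, where $S$ is symmetric and its members vanish on $(-\infty,0]$, and let $g\in g_0+S/2$. For each $h$ in the definition of $\omega_b(g)$, the drift $g+h/4$ lies in $\mathcal K$. Its Kullback divergence from $g$, for $n$ stopped paths, is at most $n/32$.

The estimator of Theorem 1 uses the $\mathcal G_j$ as a sieve, but it selects by tests and not by maximum likelihood. The growth of the sieve comes from a compactness argument and is not explicit. For convex models that are not affine, we do not claim that A2 is necessary.

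## 3. PROOF OF THEOREM 1

We first assume the Proposition and deduce the other positive results.

**Lemma 1.** *Assume A1 and A2, and observe the number of paths stated in Theorem 1(a). If $\mathcal K_0,\mathcal K_1\subset\mathcal G$ are disjoint regular sets, there are tests between them, based on $[0,t]$, whose error probabilities tend to zero uniformly as $t\to\infty$.*

**Proof.** Let $\pi_i$ be a probability measure on $\mathcal K_i$, and let $Q_i=\int P_g\,\pi_i(dg)$. We show first that $Q_0\perp Q_1$.

Consider the event that two specified paths both tend to $+\infty$. It is $P_g$-null unless $+\infty$ is attracting for $g$. In the attracting case, $\int_0^bh^2G_g(x,b)\,dx$ is continuous in $h$. By A2 it increases to infinity with $b$ at every point of the compact set $\mathcal K_1-\mathcal K_0$. Dini's theorem gives $I_b(g)\to\infty$. By the Proposition and dominated convergence, $Q_0\wedge Q_1$ vanishes on this event. The same holds for $-\infty$.

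Outside these finitely many events, almost surely, the drift is recurrent and the paths oscillate. The ratios of occupation times of intervals then converge to the corresponding ratios for the measure $dx/s_g(x)$. These limits determine $g$. Hence $Q_0\perp Q_1$.

Let $a_t(\pi_0,\pi_1)$ be the total mass of the minimum of the two mixtures restricted to $[0,t]$. It decreases to zero as $t\to\infty$. The restricted law is continuous in $g$ for total variation, as follows by stopping (1.2) on leaving a large interval. Thus $a_t$ is continuous on the weakly compact set of pairs of priors, and Dini's theorem gives $\sup a_t\to0$. By the minimax theorem for tests [14, Chapter 16], $\sup a_t$ is the infimum of the sum of the two maximal error probabilities. $\square$

**Proof of Theorem 1.** Let $\|\cdot\|_j$ be the supremum seminorm on $[-j,j]$. Cover $\mathcal G_j$ by finitely many sets, each the intersection of $\mathcal G_j$ with a closed $\|\cdot\|_j$-ball of radius $1/j$. Take a test for each disjoint pair of these sets. By Lemma 1, we can choose times $t_j\uparrow\infty$ at which the maximal error probabilities of these tests sum to at most $2^{-j}$.

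For $t_j\le t<t_{j+1}$, choose $\hat g_t$ in a set that wins all its tests, or arbitrarily if there is none. Let $g\in\mathcal G_j$, and fix a set of the cover containing $g$. With probability at least $1-2^{-j}$ it wins all its tests. Every other winner then meets it, so $\|\hat g_t-g\|_j\le4/j$. The Borel–Cantelli lemma proves (a).

In (b), the implications (ii) ⇒ (iii) ⇒ (iv) are now clear. Also (iv) ⇒ (i), because finite products of nonsingular laws are nonsingular.

Suppose that A2 fails for $g$, $h$ and, say, $e=+\infty$. The integral of $h(x_t)^2$ over the times when $x_t\ge0$ then has finite mean. So $\int_0^\infty h(x_t)^2dt<\infty$ almost surely on the event $\{x_t\to+\infty\}$, which has positive probability. On this event (1.2) has a positive limit, so $P_{g+h}$ is not singular to $P_g$. Since $g+h\in\mathcal G$, (i) fails. $\square$

**Proof of the Corollary.** We may assume that $\lambda$ is not constant on $\mathcal K$. Then $\omega_*=\inf_{g\in\mathcal K}\omega_b(g)>0$. For $\epsilon=2^i\omega_*$, $i\ge0$, and $a\in\epsilon\mathbb Z$, test $\mathcal K\cap\{\lambda\le a\}$ against $\mathcal K\cap\{\lambda\ge a+\epsilon\}$. If one side is empty, choose the other. When $\epsilon>\omega_b(g)$, rescaling $h$ shows that $I_b(g)\ge(\epsilon/\omega_b(g))^2$.

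Say that $y\in\lambda(\mathcal K)$ is rejected at scale $\epsilon$ if it lies on the losing side of a test of that scale with $|a-y|\le4\epsilon$. Let $r(y)$ be the largest such scale, or zero if there is none. Choose $\hat\lambda$ to minimize $r$.

If $2\epsilon\le|y-y'|<4\epsilon$, one of $y,y'$ is rejected at scale $\epsilon$. An error exceeding $A\omega_b(g)$ therefore implies $r(\lambda(g))>A\omega_b(g)/4$. At most nine tests of each scale can reject $\lambda(g)$. Summing their error bounds gives $CA^{-2/3}$. $\square$

**Proof of the Proposition.** Constants in $O(\cdot)$ may depend on $b,\mathcal K_0,\mathcal K_1$. All estimates are uniform in $g\in\mathcal K_0\cup\mathcal K_1$.

*The forest of crossings.* Put $\delta=b/(M+1)$ and $z_k=b-(k+1)\delta$ for $0\le k\le M$. The successive distinct points of $\delta\mathbb Z$ visited by a path form a random walk. Its probability of stepping down from $z_k$ is

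$$q_k=\frac{\int_{z_k}^{z_k+\delta}s_g}{\int_{z_k-\delta}^{z_k+\delta}s_g}=\frac12-\frac\delta2g(z_k)+O(\delta^2). \tag{3.1}$$

Write $p_k=1-q_k$, and take $\delta$ so small that $0.45\le q_k\le0.55$.

An *individual* $v$ of generation $|v|=k$ is an upward step from $z_k$, made by either stopped path. Let $\xi_v$ count that path's downward steps from $z_k$ since its previous upward step from $z_k$, or since the start. For $k<M$, each of these downward steps is followed by a first return step from $z_{k+1}$, which we call a *child* of $v$. Each generation also has two parentless individuals, namely the first upward steps of the two paths.

The probability that both paths reach $b$ and produce a given forest is at most $\prod_vp_{|v|}q_{|v|}^{\xi_v}$. The only omitted factors are probabilities of returning from $-\delta$ to $0$. It therefore suffices to bound the error under the law given by this product, which corresponds to reflecting the walks at $-\delta$. Under this law the forest is a branching process with two immigrants in each generation and independent geometric offspring numbers. We use this law from now on.

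Let $N=(N_0,\dots,N_M)$ be the generation sizes, and let $\mu=EN$. By the Markov property, $N_k$ is the sum of two independent geometric variables on $\{1,2,\dots\}$ with success probability $\int_{z_k}^{z_k+\delta}s_g\big/\int_{z_k}^bs_g$. Consequently

$$\delta\mu_k=G_g(z_k,b)(1+O(\delta)),\qquad E\frac1{N_k-1}=\frac2{\mu_k}. \tag{3.2}$$

*The direction of the test.* Let $H\subset\mathbb R^{M+1}$ consist of the vectors $(h(z_k))_k$ with $h\in\mathcal K_1-\mathcal K_0$. It is compact and convex, and its coordinates are bounded by some $B$ independent of $\delta$. For a positive vector $R$, put $\langle y,y'\rangle_R=\sum_kR_ky_ky_k'$. Define

$$Y(R)=\arg\min_{y\in H}\|y\|_R,\qquad J(R)=\delta^2\|Y(R)\|_R^2 .$$

By convexity,

$$\langle Y(R),y\rangle_R\ge\|Y(R)\|_R^2\qquad(y\in H). \tag{3.3}$$

Suppose that $R\le R'$ coordinatewise, and put $\Delta=Y(R)-Y(R')$. Adding (3.3) for $R$ and for $R'$ gives $\|\Delta\|_R^2\le\sum_l(R'_l-R_l)Y_l(R')\Delta_l$. Hence

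$$\|\Delta\|_R^2\le\sum_lY_l(R')^2\frac{(R_l'-R_l)^2}{R_l},\qquad \|\Delta\|_R^2\le2B^2\sum_l(R'_l-R_l). \tag{3.4}$$

By (3.2), $J(\mu)\to I_b(g)$ as $\delta\to0$. We need only consider $g$ with $I_b(g)\ge1$. From (3.3) and the Cauchy–Schwarz inequality,

$$\|Y(\mu)\|_\mu^4\le\langle Y(\mu),Y(N)\rangle_\mu^2\le\|Y(N)\|_N^2\sum_kY_k(\mu)^2\frac{\mu_k^2}{N_k}.$$

Together with (3.2) and the minimality of $Y(N)$, this yields

$$E\frac1{J(N)}\le\frac2{J(\mu)},\qquad EJ(N)\le J(\mu). \tag{3.5}$$

*The statistic.* Let $D^v_l$ be the number of strict descendants of $v$ in generation $l$. Put $\eta_v=1$ if $\xi_v=0$, and $\eta_v=-1$ otherwise. Define

$$T=\delta\sum_vY_{|v|}(N-D^v)\,\eta_v .$$

Identifying functions with their values on the grid, set

$$\varphi_b=1\quad\text{if and only if}\quad T>\max_{f\in\mathcal K_0}\delta^2\langle Y(N),f\rangle_N+\tfrac12J(N).$$

By (3.3), an error requires $|T-\delta^2\langle Y(N),g\rangle_N|\ge J(N)/2$.

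Put $\varepsilon_v=1\{\xi_v>0\}-q_{|v|}$ and $X=\sum_vY_{|v|}(N-D^v)\,\varepsilon_v$. By (3.1),

$$T-\delta^2\langle Y(N),g\rangle_N=-2\delta X+U,$$

where

$$|U|\le O(\delta^2)\sum_v\Big(\delta+\big|Y_{|v|}(N-D^v)-Y_{|v|}(N)\big|\Big).$$

We claim that $E|U|\to0$ as $\delta\to0$. By (3.2), the expected number of individuals is $O(\delta^{-2})$. Fix $m$, and suppose that $v$ has at most $m$ descendants. By (3.4), the vector $Y(N-D^v)-Y(N)$ has squared Euclidean norm at most $B^2m$. It is also the restriction of a function with Lipschitz constant $O(1)$ to a grid of mesh $\delta$. Its supremum norm therefore tends to zero, uniformly in such $v$.

Every other summand is at most $\delta+2B$. The probability that an individual has more than $m$ descendants is asymptotically at most the corresponding probability for a critical geometric branching tree. That probability tends to zero as $m\to\infty$, which proves the claim.

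The remaining term is controlled by the main estimate.

**Lemma 2.** $\ \delta^2EX^2\le C\,EJ(N)+O(\delta\log\delta^{-1})$.

Grant this for the moment, and write $I=I_b(g)\ge1$. Choose $\delta$, independently of $g$, so that $I/2\le J(\mu)\le2I$, $E|U|\le1$, and the remainder in Lemma 2 is at most one. By (3.5), the error probability is at most

$$P\big(J(N)<I^{2/3}\big)+P\big(2\delta|X|\ge\tfrac14I^{2/3}\big)+P\big(|U|\ge\tfrac14I^{2/3}\big)\le CI^{-1/3}.\qquad\square$$

The proof of Lemma 2 uses the fact that the law of the genealogy, given $N$, does not depend on $g$. Call a generation $k\ge1$ *large* if $N_k\ge16$ and $N_k\ge N_{k-1}/2$. Let $P_{kl}(m)$ be the probability, given $N$, that a specified member of generation $k$ has $m$ descendants in generation $l$.

**Lemma 3.** *(a) For $1\le m\le N_l-2$,*

$$\sum_{k<l,\ k\text{ large}}P_{kl}(m)\le\frac{4(N_l-m)}{mN_l}.$$

*(b) Let $v\ne w$ be specified members of a large generation $k$. Put $R=N-D^v-D^w$, and $a_l=D^v_l/(R_l-1)$ for $l>k$. Then, for $0<s\le1$,*

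$$E\Big[(1+a_l)\,1\{\max_{j>k}a_j>s/2\}\ \Big|\ N,D^w\Big]\le\frac4{sN_k}.$$

**Proof of Lemma 2.** Assign independent offspring numbers to all potential individuals, whether or not they are born. The existence of $v$ and the vector $N-D^v$ are then independent of the variables in the tree rooted at $v$. Call $v$ a *leaf* if it exists and $\xi_v=0$.

We use the following observation repeatedly. If a random variable is independent of the tree rooted at $v$, then restricting its expectation to $\{\xi_v=0\}$ multiplies the expectation by $p_{|v|}$.

*Step 1: expansion of the square.* The diagonal terms of $EX^2$ sum to

$$E\sum_{v\text{ leaf}}q_{|v|}Y_{|v|}(N)^2\le E\|Y(N)\|_N^2 .$$

If $w$ descends from $v$, their cross term has mean zero, since $\varepsilon_w$ is independent of its other factors.

For the remaining pairs, let $D$ be the descendant vector of a fresh individual in generation $k$, and define

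$$d_k(R)=E\,[\,Y(R+D)-Y(R)\,]$$

for deterministic $R$. The difference inside the expectation vanishes when the individual has no children. Therefore $E[Y(R+D)\varepsilon]=p_kd_k(R)$.

Let $v,w$ be distinct, with $|v|=k$ and $|w|=l$, and suppose neither descends from the other. Condition on everything outside their two trees, and put $R=N-D^v-D^w$. The trees are independent, so the cross term has conditional mean $p_kp_l\,d_k(R)_l\,d_l(R)_k$ when both individuals exist. The sum of the means of all these terms is thus

$$E\sum_{v\ne w\text{ leaves}}d_{|v|}(N)_{|w|}\,d_{|w|}(N)_{|v|}\le E\sum_k\Lambda_k\|d_k(N)\|_N^2, \tag{3.6}$$

where $\Lambda_k$ is the number of leaves in generation $k$.

*Step 2: exceptional generations.* Let $A_k$ be the event that $k$ is large and $\Lambda_k\ge N_k/4$. Chernoff's bound gives

$$P(\Lambda_k<N_k/4\mid N_k)\le e^{-N_k/C},\qquad P(N_k<N_{k-1}/2\mid N_{k-1})\le e^{-N_{k-1}/C}.$$

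So $E[\Lambda_k;A_k^c]\le C\,E[N_k^{-1}+N_{k-1}^{-1}]=O(1/k)$ for $k\ge1$, by (3.2). Also $\Lambda_0\le2$.

The offspring means are $1+O(\delta)$, and there are $b/\delta$ generations. Hence $E\sum_lD_l=O(\delta^{-1})$, and (3.4) gives $\|d_k(R)\|_R^2=O(\delta^{-1})$ for every $R$. The events $A_k^c$ therefore contribute $O(\delta^{-1}\log\delta^{-1})$ to (3.6). On $A_k$ we use

$$\Lambda_k\le\frac8{N_k}\Lambda_k(\Lambda_k-1). \tag{3.7}$$

*Step 3: two trees of the same relative size.* For $D\ne0$, let $\sigma(D,R)$ be the smallest $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge\min(1,\max_lD_l/R_l)$. Split $d_k(R)=\sum_sd_{k,s}(R)$ according to the value of $\sigma(D,R)$. By the Cauchy–Schwarz inequality,

$$\|d_k(R)\|_R^2\le4\sum_ss^{-1/2}\|d_{k,s}(R)\|_R^2 .$$

Write each squared norm on the right as the expected inner product for two independent copies $D,D'$. Put $R'=R+D+D'$. By (3.4), each of $Y(R)$, $Y(R+D)$ and $Y(R+D')$ has squared $\|\cdot\|_R$-distance from $Y(R')$ at most

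$$\sum_lY_l(R')^2(D_l+D'_l)^2/R_l .$$

By the triangle inequality and the symmetry between $D$ and $D'$,

$$\|d_k(R)\|_R^2\le C\,E\sum_ss^{-1/2}\,1\{\sigma(D,R)=\sigma(D',R)=s\}\sum_{l>k}Y_l(R')^2\frac{(D'_l)^2}{R_l}.$$

The factor $\Lambda_k(\Lambda_k-1)$ in (3.7) counts ordered pairs of leaves. Attach the two fresh trees to such a pair. This leaves $N_{k-1}$ and $N_k$ unchanged. By the observation at the start of the proof, it restores the original law of the forest, with a factor $p_k^2\le1$. The contribution of the events $A_k$ to (3.6) is therefore at most

$$C\,E\sum_lY_l(N)^2\sum_{k<l,\ k\text{ large}}\frac1{N_k}\sum_{\substack{v\ne w\\|v|=|w|=k}}V_l(v,w), \tag{3.8}$$

where, with $R=N-D^v-D^w$,

$$V_l(v,w)=\frac{(D^w_l)^2}{R_l}\sum_ss^{-1/2}\,1\{\sigma(D^v,R)=\sigma(D^w,R)=s\}.$$

*Step 4: conditioning on $N$.* Let $a_l$ be as in Lemma 3(b). On the event in the last indicator, $\max_ja_j>s/2$ and $s\ge D_l^w/N_l$. Moreover $1/R_l\le(1+a_l)/(N_l-D_l^w)$. Condition first on $N$ and $D^w$, apply Lemma 3(b), and sum the geometric series in $s$. This gives

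$$E[V_l(v,w)\mid N]\le\frac8{N_k}\sum_{m\ge1}P_{kl}(m)\,\frac{m^2}{N_l-m}\Big(\frac{N_l}m\Big)^{3/2}.$$

There are at most $N_k^2$ pairs. By Lemma 3(a), the coefficient of $Y_l(N)^2$ inside the expectation in (3.8) has conditional mean at most

$$32\,N_l^{1/2}\sum_{1\le m\le N_l}m^{-1/2}\le64N_l .$$

So (3.8) is at most $C\,E\|Y(N)\|_N^2$. Multiplying by $\delta^2$ completes the proof. $\square$

**Proof of Lemma 3.** Put $Z_k=N_k-2$. Given $N$, the offspring vectors of generations $k<M$ are independent. Each is uniform on the vectors of $N_k$ nonnegative integers with sum $Z_{k+1}$. Equivalently, it is multinomial with Dirichlet$(1,\dots,1)$ probabilities. Thus $m$ specified individuals have a Binomial$(Z_{k+1},\beta)$ number of children, where $\beta\sim\mathrm{Beta}(m,N_k-m)$. Call this transition kernel $Q_k$.

(a) Define

$$\nu_k(m)=\frac{2(Z_k-m+1)}{m(Z_k+1)},\qquad1\le m\le Z_k .$$

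These are the mean block counts in the Ewens sampling formula with parameter 2 [7]. Abbreviate $Z=Z_k$ and $Z'=Z_{k+1}$. The sum of the Beta$(m,Z+2-m)$ densities, with weights $\nu_k(m)$, is

$$\frac{2(1-x)}x\sum_{m=1}^Z\binom Zmx^m(1-x)^{Z-m}=\frac{2(1-x)}x\big(1-(1-x)^Z\big).$$

Also, for $1\le m\le Z'$,

$$\int_0^1\frac{2(1-x)}x\binom{Z'}mx^m(1-x)^{Z'-m}dx=\nu_{k+1}(m).$$

It follows that $\nu_{k+1}-\nu_kQ_k\ge0$ on the positive integers. Its value at $m=1$ is

$$c_{k+1}=2Z'\int_0^1(1-x)^{Z+Z'}dx=\frac{2Z'}{Z+Z'+1}.$$

By induction, $\sum_{1\le k<l}c_kP_{kl}(m)\le\nu_l(m)$. Finally, $c_k\ge1/2$ for large $k$, and $\nu_l(m)\le2(N_l-m)/(mN_l)$.

(b) Divide each generation from $k$ onward into the family of $v$, the family of $w$, and the rest. In generation $k$ these have sizes $1$, $1$ and $N_k-2$. The size of the family of $w$ is a Markov chain by itself. Condition on its entire course.

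Suppose that the family of $v$ and the rest have sizes $m\ge1$ and $r\ge2$ in generation $l$. They share $n=Z_{l+1}-D^w_{l+1}$ children. The number $W$ of these that belong to the rest is Binomial$(n,\beta)$, with $\beta\sim\mathrm{Beta}(r,m)$. Since $R_{l+1}=W+2$, the conditional mean of $1+a_{l+1}$ is

$$E\frac{n+1}{W+1}\le E\frac1\beta=1+\frac m{r-1}=1+a_l .$$

Thus $(a_l)$ is a nonnegative supermartingale, absorbed at zero and started at $a_k=1/(N_k-3)$. The maximal inequality bounds the expectation in (b) by $(2/s+1)/(N_k-3)\le4/(sN_k)$. $\square$

## 4. PROOF OF THEOREM 2

With one path, the total local time at a point is exponential, and its reciprocal has infinite mean. The examples turn this fact into an obstruction for every estimator. Distances between laws below are in total variation.

*One cell.* A cell of depth $d$ and margin $\ell$ is a translate of $[0,2d+4+\ell]$, with the following base drift. The drift equals $1$ on $[0,d]$, equals $-1$ on $[d+2,2d+2]$, equals $1$ on the final interval of length $\ell$, and is linear on the two remaining intervals. Normalize the scale density to be one at the entrance. Its integral over the cell is then at most $C$, and its value at the exit is $e^{-2\ell}$.

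Put $\psi(x)=\kappa\pi^{-1}\sin\pi(x-d)$ on $[d,d+2]$, and $\psi=0$ elsewhere. The *cell experiment* observes a path from the entrance until it reaches the exit. Its drift is the base drift plus $f\psi$, extended by $1$ to the left, and its parameter is $f\in\mathbb R$. The likelihood ratio is

$$\exp\{f\Delta-f^2V/2\},\qquad\Delta=\int\psi(x_t)\,dw_t,\quad V=\int\psi(x_t)^2dt .$$

Choose $\kappa>0$ so that $EV=1$ when $f=0$. We claim that, as $d\to\infty$ with $f=0$,

$$\kappa\to0,\qquad(\Delta,V)\Rightarrow(\sqrt\Gamma\,\zeta,\ \Gamma), \tag{4.1}$$

where $\Gamma$ is standard exponential and $\zeta$ is an independent standard normal variable.

To see this, delete the excursions above $d+2$. What remains is a positive recurrent diffusion reflected at $d+2$, whose generator does not depend on $d$ after translation. By Itô's excursion theory, it is stopped at an independent exponential local time. The mean of that local time is proportional to $G(d+2,\text{exit})$ for the base drift, and so tends to infinity.

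Indexed by local time, the two integrals with $\kappa=1$ form a Lévy process. The first has mean zero, and its variance equals the mean of the second, which is finite. The contribution before the first visit to $d+2$ has a law independent of $d$. The central limit theorem and the law of large numbers give (4.1).

In the limiting experiment, one observes $\Gamma$ and $f+\zeta/\sqrt\Gamma$.

**Lemma 4.** *Given $A,\epsilon>0$, there are an integer $n$, a number $B$, and priors $\pi_a$, $|a|\le A$, on*

$$\Big\{f\in[-B,B]^n:\ \sum_if_i=a\sqrt n\Big\}$$

*with the following property. For $n$ independent cell experiments with given margins and sufficiently great depth, the mixture over $\pi_a$ is within $\epsilon$ of the mixture over $\pi_0$, for all $|a|\le A$.*

**Proof.** First take $f=an^{-1/2}\mathbf 1+\tau W$, where $W$ is standard Gaussian on the hyperplane $\sum_iW_i=0$. In the limiting experiment, condition on the $\Gamma_i$. The mixtures for $a$ and $0$ are then Gaussian with a common covariance. Their squared Mahalanobis distance is

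$$\frac{a^2}n\sup_{u\ne0}\frac{(\sum_iu_i)^2}{\tau^2\sum_i(u_i-\bar u)^2+\sum_iu_i^2/\Gamma_i}\ \longrightarrow\ \frac{a^2n}{\sum_i1/\Gamma_i}\qquad(\tau\to\infty).$$

Since $E(1/\Gamma)=\infty$, the right side tends to zero almost surely as $n\to\infty$. Choose $n$, then $\tau$, and then condition $W$ to lie in a large ball. This gives bounded priors whose limiting mixtures are within $\epsilon/2$ of the mixture for $a=0$.

The mixture likelihood ratio is jointly continuous in $a$ and the pairs $(\Delta_i,V_i)$. It has mean one both before and after passage to the limit. Along any convergent sequence of values of $a$, (4.1) therefore gives convergence in law and uniform integrability. So the distances converge, uniformly for $|a|\le A$. $\square$

*The models.* Choose integers $0\le j(r)<r$, for $r\ge1$, so that every nonnegative integer occurs for infinitely many odd $r$ and for infinitely many even $r$. We divide the positive integers into consecutive finite blocks, by induction. Put $B_0=1$.

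At stage $r$, apply Lemma 4 with $A=B_{j(r)}$ and $\epsilon=2^{-r}/8$. This gives a size $n_r$, a bound $B$, and priors $\pi_{r,a}$. Let block $r$ consist of the next $n_r$ indices, and put $B_i=B$ on it. Give cell $i$ the margin $\ell_0+i$, where $\ell_0$ is a large absolute constant. Take the depths so great that the lemma applies and $\kappa_iB_i\le1$.

For $\mathcal G'$, place the cells consecutively on $[0,\infty)$, and let the drift be $1$ on the negative half-line.

For $\mathcal G''$, let the drift be $\max(-1,\min(x,1))$ on $[-\ell_0-1,\ell_0+1]$. Place the odd blocks consecutively to the right of this interval. Place the even blocks to its left, reflected by $g(x)\mapsto-g(-x)$.

In either case, call the base drift $g_0$. The model consists of all drifts $g_0+\sum_{i\ge1}f_i\psi_i$ for which the sequence $(f_i)_{i\ge0}$ satisfies

$$\sup_i\frac{|f_i|}{B_i}<\infty,\qquad\sum_{i\in\text{block }r}f_i=\sqrt{n_r}\,f_{j(r)}\quad(r\ge1). \tag{4.2}$$

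This is an affine space. Bounding the supremum in (4.2) gives regular sets, so A1 holds. Since $j(1)=0$, the coordinate $f_0$ is a continuous function of the drift.

Each $\psi_i$ has integral zero, so $s_g/s_{g_0}$ is bounded above and away from zero for each $g$ in the model. The only attracting end in $\mathcal G'$ is therefore $+\infty$, while both ends are attracting in $\mathcal G''$.

Let $h=\sum f_i\psi_i$ be a nonzero difference of drifts. Up to a positive factor, the integral in A2 is at least the sum of $f_i^2$ over the cells on the relevant side. Some $f_j$ is nonzero. By (4.2), each block with $j(r)=j$ contributes at least $f_j^2$, and there are infinitely many such blocks on that side. Hence A2 holds.

*The lower bound.* Define two priors by setting $f_0=0$ or $f_0=1$, and then drawing the blocks successively from $\pi_{r,f_{j(r)}}$. Both priors are carried by the model, with $|f_i|\le B_i$.

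Suppose first that the data are independent cell experiments, and consider the first $R$ blocks. Replace the prior of block $R$ by $\pi_{R,0}$. This changes the law of the data by at most $2^{-R}/8$, and makes that block independent of the others. Repeat with block $R-1$, and so on. Letting $R\to\infty$, both mixtures lie within $1/8$ of the same product law.

For an actual path, cut at the first arrivals at successive cell entrances. The passage through a cell can be coupled with its cell experiment until the path retreats across the preceding interval of unit drift. If that interval has length $\ell$, the scale function bounds the probability of such a retreat by $C/(e^{2\ell}-1)$. For large $\ell_0$, these probabilities sum to at most $1/8$.

In $\mathcal G'$, the two mixture laws of one path are therefore at distance at most $1/2$.

In $\mathcal G''$, consider the event that the first path leaves the central interval on the right and the second leaves it on the left. This event has probability $1/4$, and the laws up to these exits do not involve $f$. Given this event, the same coupling shows that the two mixtures are at distance at most $1/2$.

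In neither case are the mixtures singular. A consistent estimator of $g$ would estimate $f_0$ consistently, and by dominated convergence would make them singular. This proves Theorem 2. $\square$
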